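# A critical exponent for dynamic stabilization in balanced random supralinear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether feedback inhibition can stabilize a large, randomly connected network of excitatory and inhibitory neurons with power-law input-output functions. We assume the balanced scaling, a weight matrix with positive determinant, sufficiently fast inhibition, and balanced initial conditions. Two-population theory then predicts stability for every exponent. We prove that in the large-network limit the answer instead changes at exponent 2.

If no exponent exceeds 2, the rates stay bounded in mean square for all time, at every input strength. If a positive fraction of the neurons, excitatory or inhibitory, have an exponent above 2, then at strong input the variance of the rates diverges in finite time, while both population means keep their balanced values. At any input strength, the same happens from sufficiently heterogeneous initial states. If neurons saturate at a high rate, the divergence is replaced by a state in which saturated neurons supply almost all the output of each population containing such cells.

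We derive the limit rigorously, on finite time intervals, from Bernoulli connectivity obeying Dale's law. With saturation, the derivation covers all exponents and all in-degrees growing faster than $\log N$. Without saturation, it covers dense connectivity and exponents below 5.

## 1 Introduction

In primary visual cortex, firing rate grows roughly as a power of mean voltage, with exponents between about 2 and 5 (Priebe et al., 2004). Sensory responses do not approach the rates at which single neurons saturate. Recurrent amplification must therefore be held in check by the circuit.

The stabilized supralinear network (SSN) of Ahmadian, Rubin and Miller (2013) explains how this can happen. For one excitatory ($E$) and one inhibitory ($I$) population, they showed that a positive determinant of the weight matrix and fast inhibition give a stable state, whatever the exponent and the input. They also argued that, at strong coupling, the model contains the balanced state of van Vreeswijk and Sompolinsky (1998). They left open when a high-dimensional network is globally stable, and how diversity of the exponent affects this. They expected a larger exponent in $I$ cells to help.

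Here we answer these questions for randomly connected networks in the balanced scaling, in the limit of many neurons. These are the networks for which a two-population description is usually considered safest. With a positive determinant, fast inhibition and a balanced initial state, we find that inhibition does hold the mean rates fixed. However, random connectivity creates a second feedback loop. Differences between rates produce differences between inputs, and the power law turns these into larger differences between rates. We prove that this loop is contained at all input strengths exactly when no exponent exceeds 2.

The proof follows the time-dependent dynamics. It does not assume a fixed point or a stationary state, so it applies whether or not the activity is chaotic.

## 2 Setup: Equations for the Random Supralinear Network

Each population $X\in\{E,I\}$ has $N$ neurons. Neuron $i$ in population $X$ obeys

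$$\tau_X\dot r_i=-r_i+f_i(u_i),\qquad u_i=\sum_jW_{ij}r_j+\sqrt K\,c\,g_X,\qquad f_i(u)=\min\{[u]_+^{n_i},L\}.\tag{1}$$

Here $c>0$ is the input strength, $n_i>1$ is the neuron's exponent, and $L$ is a ceiling on its rate. The SSN has $L=\infty$. A common prefactor of the power law has been absorbed into the unit of rate. We write $\tau$ for the diagonal matrix of time constants.

Connections are present independently with probability $K/N$, where $K/\log N\to\infty$ and $K/N\to p\in[0,1)$. A connection from $Y$ to $X$ has magnitude $J_{XY}/\sqrt K$, with $J_{XY}>0$. It is positive for $Y=E$ and negative for $Y=I$. We assume throughout that

$$J=\begin{pmatrix}J_{EE}&-J_{EI}\\J_{IE}&-J_{II}\end{pmatrix}\text{ has }\det J>0,\qquad m=-cJ^{-1}g\text{ has positive entries.}\tag{2}$$

The entries of $m$ are the balanced rates. For a common exponent $n$, the parameter $\alpha$ of Ahmadian et al. is proportional to $c^{n-1}K^{n/2}$.

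For a vector $x$ indexed by neurons, let $\langle x\rangle\in\mathbb R^2$ be its pair of population averages, let $|x|$ be its Euclidean norm, and let $\|x\|=|x|/\sqrt N$. We identify an element of $\mathbb R^2$ with a vector that is constant on each population. With $A=W-\mathbb EW$, the input is exactly

$$u=Ar+\mu^N,\qquad \mu^N=\sqrt K\,J(\langle r\rangle-m).\tag{3}$$

The entries of $A$ are independent, centered and $O(K^{-1/2})$, with variances $(1-K/N)J_{XY}^2/N$.

Each neuron has a *type* $(n_i,a_i)$ from a fixed finite set, where $a_i\ge0$ specifies its initial rate. In each population, the proportion of every type present converges to a positive limit, and the limiting mean of $a$ is $m_X$. Let $n_X$ be the largest exponent in population $X$, and put

$$n_*=\max(n_E,n_I).$$

We always take $L\ge\max\{c^2,2m_E,2m_I,\max_ia_i\}$.

The *mean-field system* describes one neuron of random type from each population:

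$$\tau_X\dot r_X=-r_X+v_X,\qquad v_X=f(u_X),\qquad u_X=\mu_X+z_X,\qquad r_X(0)=a.\tag{4}$$

The process $z_X$ is centered Gaussian and independent of the type. Its covariance and the number $\mu_X(t)$ are fixed by

$$\mathbb E\,z_X(t)z_X(t')=(1-p)\sum_YJ_{XY}^2\,\mathbb E\,r_Y(t)r_Y(t'),\qquad \mathbb E\,v_X(t)=m_X.\tag{5}$$

We construct its solution in Section 4.1. It has $\mathbb E\,r_X(t)=m_X$ at all times. We will study the root-mean-square rate, the active fraction, and the share of the output supplied by saturated neurons:

$$R=(\mathbb Er_E^2+\mathbb Er_I^2)^{1/2},\qquad P_X=\mathbb P(u_X>0),\qquad \Sigma_X=\frac{\mathbb E[v_X;\,v_X=L]}{m_X}.$$

A deterministic initial state $r(0)\ge0$ of the network is *balanced* if $\max_i|r_i(0)-a_i|\to0$ and $\mu^N(0)\to\mu(0)$. One is obtained by multiplying the $a_i$ by a suitable factor $1+o(1)$ in each population.

## 3 Scaling Argument and Main Results

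We first explain heuristically where the threshold comes from. We then state the results and compare them with earlier theories.

### 3.1 Why the exponent 2 is special

Suppose that a small fraction $P$ of the neurons fire at rate $H$ and the rest are silent. Balance fixes $PH\approx m$, so the mean-square rate is about $mH$. By (5), the inputs then vary across neurons by about $\sqrt{mH}$. Up to logarithms, this is also the amount by which an active neuron exceeds threshold. One pass through the network therefore acts as

$$H\longmapsto(mH)^{n/2}.$$

For $n<2$ this map has an attracting positive fixed point. For $n>2$ large values of $H$ run away. Inhibition keeps the mean fixed by silencing more neurons, which concentrates the activity further.

This argument does not decide the case $n=2$. It also ignores time. If the active set changed quickly enough, every neuron would average over many brief episodes of activity and the variance would stay small. Section 5 deals with both points.

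### 3.2 Results

Fix any $c_0>0$ and let $c\ge c_0$. The constants below may depend on $J$, $g$, $p$, $c_0$ and the distribution of exponents. In Theorems 2 and 3 they may also depend on the time constants. Unless indicated, they do not depend on $c$, $L$ or the initial state.

**Theorem 1 (large-network limit).** *There is $q_0>0$ with the following property. Suppose that $\tau_I/\tau_E<q_0$, that the initial state is balanced, and that either*

*(i) $L<\infty$, or*

*(ii) $L=\infty$, $p>0$ and $n_*<5$.*

*Let $T$ be smaller than the lifetime of the mean-field solution. Then, with probability tending to 1, the solution of (1) exists on $[0,T]$. Uniformly on $[0,T]$, in probability, $\mu^N\to\mu$ and $\|r\|\to R$, and the empirical law of $(\text{type},r_i,u_i)$ in population $X$ converges weakly to the law of $(\text{type},r_X,u_X)$.*

**Theorem 2 (stabilization).** *Let $n_*\le2$.*

*(a) The mean-field solution exists for all time, and there is a finite $R_+(c)$ such that*
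$$R(t)\le C\max\{R(0)e^{-\kappa t},R_+(c)\}.$$
*For fixed $c$ and initial state, $\sup_t\Sigma_X(t)\to0$ as $L\to\infty$.*

*(b) Let $L=\infty$ and let $c$ be large. For all sufficiently large $t$,*
$$\frac{\kappa c}{(\log c)^{1+n_*/2}}\le R(t)^{2-n_*}\le\frac{Cc}{(\log c)^{n_*/2}}\qquad(n_*<2),$$
$$\kappa\sqrt c\le\log R(t)\le Cc\qquad(n_*=2).$$

**Theorem 3 (explosion).** *Let $n_*>2$. There are finite $R_1$ and $T_1$ such that every mean-field solution with $R(0)\ge R_1$ behaves as follows.*

*(a) If $L=\infty$, then $R(t)$ diverges at a time no later than $T_1$.*

*(b) If $L$ is finite and sufficiently large, then $R(t)^2\ge\kappa cL/\log L$ for all $t\ge T_1$. For fixed $c$, in each population with $n_X>2$,*
$$\inf_{t\ge T_1}\Sigma_X(t)\to1\quad\text{as }L\to\infty.$$

Since $R(0)\ge|m|$ and $|m|$ is proportional to $c$, Theorem 3 applies to every balanced initial state once $c$ is large. At any $c$, it applies when the initial activity is concentrated on a sufficiently small fraction of the neurons. Some such condition is necessary, because at weak input a uniform initial state stays bounded (Section 5.3).

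Together the theorems give a dichotomy for the SSN itself, with no ceiling, dense connectivity, fast inhibition and a balanced initial state.

- If $n_*\le2$, there is a bound on $\|r\|$, independent of $T$, that holds on each interval $[0,T]$ with probability tending to 1.
- If $2<n_*<5$ and $R(0)\ge R_1$, then $\|r\|$ exceeds any given bound before time $T_1$, with probability tending to 1. Until it does so, the population means equal $m+O(K^{-1/2})$.

### 3.3 Comparison to earlier theories of random networks

Equations of the kind (4)–(5) go back to Sompolinsky, Crisanti and Sommers (1988). Kadmon and Sompolinsky (2015) and Harish and Hansel (2015) derived versions for balanced networks by the methods of statistical physics, and studied the onset of chaos with power-law neurons. Kadmon and Sompolinsky computed phase diagrams for exponents 1 and 2. They saw divergence in simulations at finite mean coupling, and noted that a theory of boundedness in time-dependent states was lacking.

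Mastrogiuseppe and Ostojic (2017) distinguished stabilization by inhibition from stabilization by saturation by sending a ceiling to infinity, a device that we borrow. Their neurons are threshold-linear, and in their divergent regime the mean rate grows with the ceiling. In Theorem 3 the mean does not move.

Broad in-degree distributions are known to disrupt balance (Landau et al., 2016), and weights of high variance to produce sparse activity (Khajeh, Fumarola and Abbott, 2022). Our connectivity has neither feature.

MacLaurin and Vilanova (2025) proved a limit theorem for balanced networks without random connectivity, also from balanced initial data. It holds for as long as the population means remain linearly stable. Here that stability follows from a condition on the time constants alone. Our derivation combines the cavity method (Mézard, Parisi and Virasoro, 1987) with time discretization, as used by Celentano, Cheng and Montanari (2021). We know of no earlier identification of the threshold in Theorems 2 and 3.

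## 4 Reduction to the Mean-Field System

In this section we prove Theorem 1. There are two obstacles: the population means feed back with a strength $\sqrt K$ that diverges, and for $L=\infty$ the neuronal gains are unbounded. We first show that the fast population dynamics are stable. We then treat finite $L$, and finally remove the ceiling.

### 4.1 The mean-field system and its gains

Take a probability space carrying the two random types and an independent sequence of independent standard Gaussians. Let $\mathcal H$ be its $L^2$ space, with norm $\|\cdot\|_2$. Fix a linear isometry $U$ from $\mathcal H^2$ into the closed linear span of the Gaussians, and set

$$z_X=\sqrt{1-p}\;U(J_{XE}r_E,\,J_{XI}r_I).$$

This gives the covariance in (5). The standard deviation $s_X=\|z_X\|_2$ lies between fixed positive multiples of $R$.

Let $F_X(\mu,s)=\mathbb Ef(\mu+sZ)$, where $Z$ is standard Gaussian and the expectation includes the type. For $s>0$ this function is smooth, has $\partial_\mu F_X>0$, and takes every value in $(0,L)$. The equation $F_X(\mu_X,s_X)=m_X$ therefore defines $\mu_X$ as a smooth function of $s_X$.

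Equation (4) is now an ordinary differential equation for $\bar r=(r_E,r_I)$ in $\mathcal H^2$. We have

$$|f(u)-f(u')|\le C(1+|u|+|u'|)^{n_*-1}|u-u'|.$$

By Hölder's inequality and the equivalence of Gaussian moments, the vector field is Lipschitz on each shell $1/C\le R\le C$. So there is a unique local solution.

Taking expectations gives $\mathbb Er_X=m_X$, and hence $R\ge|m|$. Variation of constants gives $0\le r_X\le L$. The solution thus continues unless $R\to\infty$, and it is global for finite $L$.

On a fixed shell, imposing a ceiling changes $F_X$, $\mu_X$ and the vector field by $O(e^{-\kappa L^{2/n_*}})$, by the Gaussian tail bound. Hence, as $L\to\infty$, the solutions converge to the solution without ceiling on compact subintervals of its lifetime.

Define the threshold in units of standard deviation, the population gain, and a rate scale:

$$x_X=-\frac{\mu_X}{s_X},\qquad \gamma_X=\partial_\mu F_X(\mu_X,s_X),\qquad H_X(R)=\min\Big\{\Big(\frac R{\sqrt{\log R}}\Big)^{n_X},L\Big\}.$$

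In the next lemma, the constants implied by $\lesssim$ and $\asymp$ depend only on $J$, $g$, $p$, $c_0$ and the distribution of exponents.

**Lemma 1.** *There is $R_0\ge3$ such that, whenever $R\ge R_0$, we have $x_X\ge2$ and*

$$x_X\asymp\sqrt{\log R},\qquad P_X\asymp\frac c{H_X},\qquad \mathbb Ev_X^2\lesssim cH_X,\qquad \gamma_X\asymp\frac{c\sqrt{\log R}}R.\tag{6}$$

*For all values of $R$, $\gamma_E\asymp\gamma_I$.*

*Proof.* Drop the index $X$, so that $n=n_X$ and $u=s(Z-x)$. Recall that $c\lesssim R$, $c\le\sqrt L$ and $R\le2L$.

A neuron of exponent $n$ with $Z>x+1$ has $v\ge\min(s^n,L)$. Since $\mathbb Ev\asymp c$,

$$\mathbb P(Z>x+1)\lesssim\frac c{\min(s^n,L)}\lesssim R^{1-n}+R^{-1/2}.$$

Thus $x\gtrsim\sqrt{\log R}$ for large $R$. Then $v\le(1+s^n|Z|^n)\mathbf 1_{Z>x}$, and Cauchy–Schwarz gives $c_0\lesssim s^ne^{-x^2/4}$. Thus $x\lesssim\sqrt{\log R}$.

Write $u=\ell w$, where $w=x(Z-x)$ and $\ell=s/x\asymp R/\sqrt{\log R}$. For large $R$, $\ell\ge1$. Conditional on $u>0$, the variable $w$ has density proportional to

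$$e^{-w-w^2/(2x^2)},\qquad w>0.\tag{7}$$

Uniformly in $x\ge2$, this density is bounded, has bounded moments of each order, and gives $\{w>1\}$ a probability bounded below.

Every active neuron has $v\lesssim H(1+w)^n$. Those of exponent $n$ with $w>1$ have $v\gtrsim H$. Therefore

$$c\asymp\mathbb Ev\asymp PH,\qquad \mathbb Ev^2\lesssim PH^2,\qquad \mathbb E[wv]\lesssim PH.$$

Gaussian integration by parts gives $s\gamma=\mathbb E[Zv]=x\,\mathbb Ev+\mathbb E[wv]/x\asymp cx$. This proves (6).

For $R\le R_0$, both $c$ and $s$ range over compact subsets of $(0,\infty)$, and $L\in[2m_X,\infty]$. The gain is positive and continuous in these parameters, including at $L=\infty$. It is therefore bounded above and below. ∎

Now consider the matrix $B(t)=J\tau^{-1}\operatorname{diag}(\gamma_E,\gamma_I)$. Its determinant is positive by (2). Its trace is $J_{EE}\gamma_E/\tau_E-J_{II}\gamma_I/\tau_I$. By Lemma 1 there is $q_0>0$ such that the trace is negative whenever $\tau_I/\tau_E<q_0$, regardless of $c\ge c_0$, $L$ and the state. This is the $q_0$ of Theorem 1.

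For the rest of Section 4, we assume $\tau_I/\tau_E<q_0$ and put $\epsilon=K^{-1/2}$. Constants may now depend on $T$ and all fixed parameters, but not on $N$.

**Lemma 2.** *For large $N$, any solution of $\epsilon\dot\eta=B\eta+\xi$ on $[0,t]\subset[0,T]$ satisfies*

$$\sup_{[0,t]}|\eta|\le C_B\Big(|\eta(0)|+\sup_{[0,t]}|\xi|\Big).$$

*Proof.* The matrix $B(t)$ is Lipschitz in $t$ and its eigenvalues have negative real parts. The solution $Q(t)$ of $B^{\mathsf T}Q+QB=-I$ is therefore positive definite and Lipschitz on $[0,T]$. For small $\epsilon$, the function $V=\eta^{\mathsf T}Q\eta$ obeys $\epsilon\dot V\le-\kappa V+C|\xi|^2$. ∎

We use one result on random graphs (Lei and Rinaldo, 2015, Theorem 5.2). Suppose a graph on $M$ vertices has independent edges, each of probability at most $d/M$, with $d\ge\log M$. Then its adjacency matrix is within $C\sqrt d$ of its mean in operator norm, with probability at least $1-1/M$.

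Apply this to the bipartite graph joining presynaptic to postsynaptic neurons. It gives $\|A\|_{\rm op}\le C_0$ with high probability, meaning with probability tending to 1.

### 4.2 Reduction with a ceiling

Let $L<\infty$, so that $f$ is bounded and Lipschitz.

**A network with prescribed mean input.** Consider first

$$\tau\dot{\hat r}=-\hat r+f(A\hat r+\mu(t)),\qquad \hat r_i(0)=a_i,\tag{8}$$

where $\mu(t)$ comes from the mean-field solution. We show that the empirical law of $(\text{type},\hat r_i,(A\hat r)_i)$ converges to the law of $(\text{type},r_X,z_X)$.

Let $y^k$ be the Euler iterates of (8) with step $h\le\min_X\tau_X$. Their entries lie in $[0,L]$. When $\|A\|_{\rm op}\le C_0$, the Euler error is $O(h)$ in $\|\cdot\|$, uniformly in $N$. The same holds in $\mathcal H^2$ for (4) with $\mu$ prescribed. It thus suffices to prove, for each $k$, that the empirical law of $(\text{type},Ay^0,\dots,Ay^k)$ converges to its mean-field counterpart.

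We use induction on $k$. Each $y_i^l$ with $l\le k$ is a bounded continuous function of the type and of that neuron's earlier inputs. So the overlaps $\langle y^ly^{l'}\rangle$, for $l,l'\le k$, converge to their mean-field values. For $k=0$ this is our assumption on types.

Fix two neurons $i\ne j$. For $\rho\in[0,L]^{2(k+1)}$, let $y^l(\rho)$ be the iteration in which the rates of these two neurons are prescribed by $\rho$. It does not involve rows $A_i$ and $A_j$. The true iteration is $y^l(\rho^*)$ for a random $\rho^*$.

Condition on the other rows, which form a matrix of norm at most $C_0$ with high probability. Then

$$|y^l(\rho)-y^l(\rho')|\le C|\rho-\rho'|.$$

For fixed $\rho$, the variable $A_i\cdot(y^l(\rho)-y^l(0))$ is centered with variance $O(1/N)$. As a function of $\rho$ it has Lipschitz constant $C|A_i|$, which is bounded with high probability. A finite net shows that its supremum over $\rho$ tends to zero in probability. Hence $(Ay^l)_i=A_i\cdot y^l(0)+o(1)$, and likewise for $j$.

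The vectors $y^l(0)$ have bounded entries and the same limiting overlaps as $y^l$. By Lindeberg's theorem, $(A_i\cdot y^l(0))_{l\le k}$ and $(A_j\cdot y^l(0))_{l\le k}$ converge to independent Gaussian vectors with the required covariance.

This holds along every sequence of pairs $i\ne j$. Empirical averages of bounded continuous functions therefore have the correct limiting mean and vanishing variance, which completes the induction. Convergence is uniform in time because $\hat r$ and $A\hat r$ are Lipschitz in time in $\|\cdot\|$.

**Closing the loop.** Let $\eta=\mu^N-\mu$ and $d(t)=\sup_{[0,t]}\|r-\hat r\|$. While $|\eta|\le1$, differentiating (3) gives

$$\epsilon\dot\eta=J\tau^{-1}(\langle f(u)\rangle-m)+O(\epsilon).$$

The convergence just proved holds uniformly over shifts $|\eta|\le1$ of the input, since $f$ is Lipschitz. So

$$\langle f(u)\rangle_X=F_X(\mu_X+\eta_X,s_X)+O(d)+o(1)=m_X+\gamma_X\eta_X+O(|\eta|^2+d)+o(1).$$

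Thus $\epsilon\dot\eta=B\eta+O(|\eta|^2+d)+o(1)$. As long as $|\eta|$ stays below a small constant, Lemma 2 yields $\sup_{[0,t]}|\eta|\le Cd(t)+o(1)$.

Subtracting (8) from (1) gives $d(t)\le o(1)+C\int_0^t(d+|\eta|)$. By Gronwall's inequality, both $d$ and $\eta$ are $o(1)$, so the restriction on $|\eta|$ is never reached. This proves Theorem 1(i). ∎

### 4.3 Reduction without a ceiling

Let $p>0$ and $n_*<5$. In this subsection $r$, $u$, $f$, $\mu$ and $\gamma$ refer to the system without ceiling. A superscript $L$ marks an auxiliary ceiling, and constants do not depend on it.

The entries of $\sqrt NA$ are now bounded. For any vector $y$ independent of row $i$, Hoeffding's inequality gives

$$\mathbb P(|A_i\cdot y|>\lambda\|y\|)\le2e^{-\kappa\lambda^2}.\tag{9}$$

Also, with high probability, for every $k\le 2N$ and all sets $S,S'$ of at most $k$ neurons,

$$\|A_{SS'}\|_{\rm op}\le C\sqrt{(k/N)\log(2eN/k)}\le C(k/N)^{1/3}.\tag{10}$$

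Indeed, $\mathbb P(|y^{\mathsf T}Ay'|>\lambda)\le2e^{-\kappa N\lambda^2}$ for fixed Euclidean unit vectors. Take a union bound over at most $(2eN/k)^{2k}$ pairs of sets and $9^{2k}$ pairs of points in $1/4$-nets. The deterministic estimates below are made on the event that (10) holds and $\|A\|_{\rm op}\le C_0$.

Put $z=Ar$. Let $\theta\le T$ be the largest time up to which the solution exists and

$$\frac1N\sum_i\exp\Big(\beta\sup_{t'\le t}z_i(t')^2\Big)\le D,\tag{11}$$

$$\|\dot r\|\le C_1,\qquad|\mu^N-\mu|\le1,\qquad|\langle f'(u)\rangle_X-\gamma_X|\le\epsilon_1.\tag{12}$$

Here $C_1=1+\max_{[0,T]}\|\dot{\bar r}\|_2$, and $D$ is large. The small constants $\epsilon_1$ and $\beta$ are chosen below, independently of $D$.

At time zero, (11) is strict with probability at least $1-4/D$, by the estimate at the end of this subsection. On that event, (12) is strict with high probability, by the case $k=0$ of Section 4.2 and uniform integrability. Conditions (11) and (12) keep all inputs finite, so if $\theta<T$, one of them is an equality at $\theta$. We will show that this is unlikely.

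All the functions $f_i^L$ have Lipschitz constant at most $\Lambda=n_*L^{1-1/n_*}$. Since $n_*<5$, we can fix $\vartheta\in(0,1/2)$ such that

$$\Lambda^{1/2+\vartheta}=o(L^{2/n_*}).\tag{13}$$

The next lemma shows that perturbations grow at a rate close to $\sqrt\Lambda$ at most. The reason is that the few neurons with high gain are only weakly connected to each other.

**Lemma 3.** *Let $L$ be large, with $L^4\le N$, and let $t\le\theta$. Suppose that two input histories $u^1,u^2$ satisfy $\|u^k-u\|\le L^{-4}$ on $[0,t]$. Let $\Phi$ be the diagonal matrix of secant slopes of $f_i^L$ between $u^1_i$ and $u^2_i$, using a one-sided derivative where these coincide. One entry may be replaced by zero. Then every solution of $\tau\dot\delta=-\delta+\Phi W\delta+e$ satisfies*

$$\|\delta(t)\|+\|W\delta(t)\|\le e^{C\Lambda^{1/2+\vartheta}}d_0,\qquad d_0=\|\delta(0)\|+\|W\delta(0)\|+\sup_{[0,t]}\|e\|.$$

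*Proof.* At each time, let $S$ consist of the zeroed entry and the neurons with $|u_i|>\log L$ or $\max_k|u_i^k-u_i|>L^{-2}$. By (11), (12) and Chebyshev's inequality, $S$ has at most $CL^{-4}N$ elements. By (10), $\|A_{S(t')S(t'')}\|_{\rm op}\le C/\Lambda$ for any two times.

For large $L$, neurons outside $S$ have $\Phi_i\le\Lambda^\vartheta$ and $|\Phi_i-f_i'(u_i)|\le\epsilon_1/2$. The neurons in $S$ contribute $O(L^{-2})$ to the averages of $\Phi_i$, $\Phi_i^2$ and $f_i'(u_i)$. For the last of these we use Cauchy–Schwarz and (11). Hence

$$\|(\Phi_i)_i\|\le C\Lambda^\vartheta,\qquad|\langle\Phi\rangle_X-\gamma_X|\le2\epsilon_1.$$

Write $W\delta=A\delta+\eta$, with $\eta=\sqrt KJ\langle\delta\rangle$. Averaging the equation for $\delta$ gives $\epsilon\dot\eta=B\eta+\xi$, where

$$|\xi|\le C'(\epsilon_1+\epsilon)|\eta|+C\Lambda^\vartheta\|\delta\|+C\|e\|$$

and $C'$ depends only on $J$ and $\tau$. Fix $\epsilon_1=1/(4C'C_B)$. Lemma 2 then gives

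$$\sup|\eta|\le C(d_0+\Lambda^\vartheta\sup\|\delta\|)$$

on every initial subinterval.

Split $\Phi W\delta+e=e_1+e_2$, where $e_1=\mathbf 1_S\Phi A\delta$. Put $I_1=\int_0^t\|e_1\|$ and $I_2=d_0+\int_0^t\|e_2\|$. Variation of constants gives $\|\delta\|\le C(I_1+I_2)$.

The part of $\delta$ generated by $e_1(t')$ is supported on $S(t')$, so the bound on submatrices applies to it. We obtain

$$\dot I_1\le C(I_1+\Lambda I_2),\qquad \dot I_2\le C\Lambda^{2\vartheta}(I_1+I_2).$$

Thus $I_1+\Lambda^{1/2-\vartheta}I_2$ grows at exponential rate at most $C\Lambda^{1/2+\vartheta}$. The remaining powers of $\Lambda$ are absorbed into the exponential. ∎

**Comparison with a fixed ceiling.** Let $r^L$ be the network with the same connections and a large fixed ceiling. Start it from $r(0)$, rescaled in each population so that its mean input is $\mu^L(0)$.

The difference $\delta=r-r^L$ satisfies the equation of Lemma 3, with $u^1=u$, $u^2=u^L$ and $e=f(u)-f^L(u)$. By (11) and Section 4.1, $d_0\le Ce^{-\kappa L^{2/n_*}}+o(1)$. Lemma 3 and (13) give

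$$\|r-r^L\|+\|u-u^L\|\le e^{-\kappa'L^{2/n_*}}+o(1)$$

for as long as $\|u-u^L\|\le L^{-4}$. The right side is smaller than $L^{-4}$ for large $L$ and $N$. By continuity, the estimate holds on all of $[0,\theta]$.

Apply Theorem 1(i) to $r^L$, and then let $L\to\infty$. This proves the convergence claimed in Theorem 1 on $[0,\theta]$.

Since $r_i\le C(1+\sup|z_i|)^{n_*}$, condition (11) extends the convergence to continuous functions of $(r_i,u_i)$ of polynomial growth. In particular, $\|\dot r\|$ and $\langle f'(u)\rangle$ converge to their mean-field values. So (12) is strict at $\theta$ with high probability.

**Gaussian tails of the inputs.** It remains to show that (11) is strict. Now choose $L^{2/n_*}=(2/\beta)\log N$. By (11) and (12), no neuron reaches this ceiling before $\theta$. By (13), the amplification in Lemma 3 is $N^{o(1)}$.

Fix a neuron $i$. Let $\mathcal P$ be the set of paths $\rho:[0,T]\to[0,L]$ with $\rho(0)=0$ and Lipschitz constant $L/\min_X\tau_X$. For $\rho\in\mathcal P$, let $r^\rho$ be the network with ceiling $L$, started from $r(0)$, in which $f_i$ is replaced by zero and each neuron $j$ receives the extra input $W_{ji}\rho(t)$. This network does not depend on row $i$.

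Take $\rho^*(t)=r_i(t)-e^{-t/\tau_i}r_i(0)$, held constant after $\theta$. Up to time $\theta$, the inputs of $r^{\rho^*}$ are exactly $u$. Its rates equal $r$, except that entry $i$ is reduced by $\rho^*$.

For two paths, $\delta=r^\rho-r^{\rho'}$ satisfies the equation of Lemma 3 with $e_j=\Phi_jW_{ji}(\rho-\rho')$. It follows that on $[0,\theta]$

$$\|\delta\|+\|\dot\delta\|+\|u^\rho-u^{\rho'}\|\le N^{-1/2+o(1)}\sup|\rho-\rho'|.\tag{14}$$

To check the lemma's hypothesis, first take $\rho'=\rho^*$. The resulting bound is much smaller than $L^{-4}$, so by continuity every $u^\rho$ stays within $L^{-4}$ of $u$. The lemma then applies to every pair.

The set $\mathcal P$ has an $N^{-1/4}$-net in the supremum norm with $\exp(N^{1/4+o(1)})$ elements. Apply (9) with $\lambda=N^{1/4}$ to $y=r^\rho(t)-r^0(t)$. Take a union bound over all $i$, all $\rho$ in the net, and all times that are multiples of $1/N$. At those times up to $\theta$, (14) then gives $|A_i\cdot y|\le N^{-1/4+o(1)}$.

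Using (14) and $|A_i|\le C_0$, this extends to all $\rho\in\mathcal P$ and $t\le\theta$. Take $\rho=\rho^*$, and note that $A_{ii}\rho^*=o(1)$. With high probability, uniformly in $i$ and $t\le\theta$,

$$z_i(t)=A_i\cdot r^0(t)+o(1),\qquad\|\dot r^0(t)\|\le C_1+1.$$

Consequently $\sup_{t\le\theta}|z_i(t)|\le\zeta_i$, where

$$\zeta_i=1+|A_i\cdot r(0)|+\int_0^T|A_i\cdot\dot r^0(t)|\,\mathbf 1\{\|\dot r^0(t)\|\le C_1+1\}\,dt.$$

The vector $\dot r^0$ is independent of row $i$. By (9) and Minkowski's inequality, $(\mathbb E\zeta_i^k)^{1/k}\le C\sqrt k$ for all $k\ge1$, with $C$ independent of $\beta$, $D$ and $N$. We can therefore fix $\beta$ so that $\mathbb Ee^{\beta\zeta_i^2}\le2$.

By Markov's inequality, $N^{-1}\sum_ie^{\beta\zeta_i^2}<D$ with probability at least $1-4/D$. This also covers time zero, since $|z_i(0)|\le\zeta_i$ always. Hence $\theta=T$ with probability at least $1-4/D-o(1)$. As $D$ is arbitrary, Theorem 1(ii) follows. ∎

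## 5 Analyses of the Mean-Field System

We now prove Theorems 2 and 3. We first find a condition under which $R$ must grow, and then apply it on each side of the threshold. Constants may depend on the time constants, but not on $c\ge c_0$, $L$ or the initial state. Put $H=\max(H_E,H_I)$.

### 5.1 When must the variance grow?

The active set can change only if the inputs change, and the inputs can change only as fast as the rates do. The next lemma uses this to show that the active set persists long enough to increase the variance.

**Lemma 4.** *There are constants $M\ge1$ and $b,\kappa>0$ with the following property. Suppose that $R=R(t_0)\ge2R_0$ and*

$$cH(R)\ge MR^2\log R.\tag{15}$$

*Put $\Delta=bR/\sqrt{cH(R)\log R}$. Then $R/2\le R(t)\le2R$ on $[t_0,t_0+\Delta]$, and*

$$R(t_0+\Delta)\ge\Big(1+\frac\kappa{\log R}\Big)R.$$

*Proof.* Write $H=H(R)$. While $R(t)\in[R/2,2R]$, (6) and (15) give $\|\dot{\bar r}\|_2\le C\sqrt{cH}$, with $C$ independent of $M$. During the interval, $\bar r$ therefore moves by at most $CbR/\sqrt{\log R}$. For small $b$, the solution exists throughout the interval and $R(t)$ stays in the stated range.

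Choose $X$ with $n_X=n_*$, and put $Z(t)=z_X(t)/s_X(t)$. Since $z_X$ is a bounded linear image of $\bar r$ and $s_X\asymp R$, any two times in the interval satisfy

$$\mathbb E\,Z(t)Z(t')=1-\tfrac12\|Z(t)-Z(t')\|_2^2\ge1-\frac{Cb^2}{\log R}.$$

Let $x$ be the minimum of $x_X(t)$ on the interval, attained at $t_1$. By (6), we can fix $b$ so small that all these correlations are at least $1-x^{-2}$.

Consider the event

$$\mathcal A=\{Z(t_1)>x-1/x\}.$$

It describes the neurons that are active or nearly active at time $t_1$. The Gaussian tail estimate and (6) give

$$\mathbb P(\mathcal A)\lesssim\mathbb P(Z(t_1)>x)\asymp c/H.$$

These neurons supply at least half of the output throughout the interval. Indeed, $v_X(t)$ is a function of $Z(t)$ and the type, and it vanishes unless $Z(t)>x$. Given such a value of $Z(t)$ and the type, $Z(t_1)$ is Gaussian with mean greater than $(1-x^{-2})x=x-1/x$. So $\mathcal A$ has conditional probability at least $1/2$, and

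$$\mathbb E[v_X(t);\mathcal A]\ge m_X/2.$$

Integrating in time and using Cauchy–Schwarz,

$$\Big\|\int_{t_0}^{t_0+\Delta}v_X\,dt\Big\|_2\ge\frac{m_X\Delta}{2\sqrt{\mathbb P(\mathcal A)}}\gtrsim\Delta\sqrt{cH}=\frac{bR}{\sqrt{\log R}}.$$

In each population $Y$, variation of constants gives

$$r_Y(t_0+\Delta)\ge e^{-\Delta/\tau_Y}\Big(r_Y(t_0)+\frac1{\tau_Y}\int_{t_0}^{t_0+\Delta}v_Y\,dt\Big).$$

Both terms are nonnegative, so we may square and discard the cross term:

$$R(t_0+\Delta)^2\ge e^{-C\Delta}\Big(1+\frac{\kappa'b^2}{\log R}\Big)R^2.$$

By (15), $\Delta\le b/(\sqrt M\log R)$. Taking $M$ large completes the proof. ∎

Suppose that (15) holds on an interval $[R_a,R_b]$ with $R_a\ge2R_0$, and that $R(0)\ge R_a$. Lemma 4 has two consequences.

First, $R$ reaches at least $R_b$. Apply the lemma repeatedly. At most $C\log R$ of the steps can begin in an interval $[R,2R]$, so the total time is at most

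$$C\sum_{j\ge0:\ R=2^jR_a\le R_b}\sqrt{\frac{R^2\log R}{cH(R)}}.\tag{16}$$

Second, once $R\ge R_b$, it never falls below $R_b/2$. If it did, consider the last earlier time at which $R=R_b$. The lemma says that from that time $R$ stays at least $R_b/2$ until it exceeds $R_b$, which is a contradiction.

### 5.2 The case $n_*\le2$ and sparse responses

We prove Theorem 2. By (6), for $R\ge R_0$,

$$\mathbb Ev_E^2+\mathbb Ev_I^2\le C_2c\,(R/\sqrt{\log R})^{n_*}.$$

This is at most $R^2/4$ when $R^{2-n_*}(\log R)^{n_*/2}\ge4C_2c$. For $n_*\le2$, that inequality holds beyond a smallest value $R_+(c)\ge R_0$. The logarithm is what places $n_*=2$ on the stable side.

Let $V=\sum_X\tau_X\mathbb Er_X^2$, and let $\bar\tau$ be the larger time constant. When $V\ge\bar\tau R_+^2$, we have $R\ge R_+$, and so

$$\dot V=-2R^2+2\sum_X\mathbb E\,r_Xv_X\le-R^2\le-V/\bar\tau.$$

This proves global existence and the bound on $R$.

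For fixed $c$ and initial state, $s_X$ is therefore bounded uniformly in $t$ and $L$. Also $m_X\ge\frac12\mathbb Ef(\mu_X)$, so $\mu_X$ is bounded above uniformly for large $L$. Hence $\Sigma_X\le CLe^{-\kappa L^{2/n_*}}$, with constants depending on $c$ and the initial state. This proves (a).

For (b), let $L=\infty$ and take $c$ so large that $|m|\ge2R_0$. Condition (15) becomes

$$MR^{2-n_*}(\log R)^{1+n_*/2}\le c.$$

For large $c$ it holds on $[2R_0,R_-]$, where $R_-$ gives equality. By Section 5.1, eventually $R_-/2\le R(t)\le CR_+$. Solving for $R_-$ and $R_+$ gives (b). ∎

Stabilization thus makes the response sparse. By (6), in a population with $n_X=n_*<2$ the eventual active fraction is

$$P_X=c^{-2(n_*-1)/(2-n_*)+o(1)}\qquad(c\to\infty).$$

For $n_X=n_*=2$ and large $c$, it is at most $e^{-\kappa\sqrt c}$.

### 5.3 The case $n_*>2$ and explosion

We prove Theorem 3. Condition (15) is the pair of inequalities

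$$cR^{n_*-2}\ge M(\log R)^{1+n_*/2},\qquad cL\ge MR^2\log R.$$

Since $n_*>2$, there is $R_1\ge2R_0$ such that the first holds for all $R\ge R_1$ and $c\ge c_0$. The second holds up to $R_b=\sqrt{cL/(M\log L)}$, because $R_1\le R_b\le L$ for large $L$. For $L=\infty$, put $R_b=\infty$.

With $R_a=R_1$, the time (16) is at most

$$C\sum_{R=2^jR_1}\frac{(\log R)^{(2+n_*)/4}}{\sqrt{c_0}\,R^{(n_*-2)/2}}+C\sum_{R=2^jR_1\le R_b}\sqrt{\frac{R^2\log R}{cL}}.$$

The first series converges. The second is bounded by a constant times its last term, which is at most 1. Let $T_1$ be the resulting bound.

For $L=\infty$, the steps of Lemma 4 accumulate by time $T_1$, and $R\to\infty$. This proves (a). For finite $L$, we get $R(t)\ge R_b/2$ for all $t\ge T_1$.

It remains to find the saturated share. Fix $c$ and a population with $n_X>2$. Since $0\le r_Y\le L$, we have $R^2\le(m_E+m_I)L$. For $t\ge T_1$, the scale $\ell$ in the proof of Lemma 1 therefore satisfies

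$$\frac{\sqrt L}{\log L}\lesssim\ell\lesssim\sqrt{\frac L{\log L}},$$

with constants now depending on $c$. In particular, $H_X=L$ and $P_X\asymp1/L$ for large $L$.

Condition on a neuron being active, and use (7). If its exponent is at most 2, its expected output is $O(\ell^2)=o(L)$. If its exponent $n$ exceeds 2, it is unsaturated only when $w<L^{1/n}/\ell$, which has probability $o(1)$. Together these give

$$\mathbb E[v_X;v_X<L]=o(LP_X)=o(1),$$

uniformly in $t\ge T_1$. This proves (b). ∎

**Weak inputs.** The hypothesis on $R(0)$ cannot be dropped. Start from the uniform state $a=m_X$, and let $n_0>1$ be the smallest exponent.

From $m_X\ge\frac12\mathbb Ef(\mu_X)$ we get $f(\mu_X)\lesssim c$ for every type. Also $f(\mu+z)\le2^n(f(\mu)+|z|^n)$ for a neuron of exponent $n$. Hence, while $R\le1$,

$$\|v_X\|_2\le C_3(c+R^{n_0}),$$

where we take $C_3\ge m_X/c$. The constant $C_3$ does not depend on $c_0$ or the time constants.

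If $c$ is so small that $3C_3c\le1$ and $(3C_3c)^{n_0}<c$, then $\|v_X\|_2<2C_3c$ throughout the region $\|r_E\|_2,\|r_I\|_2\le2C_3c$. That region is therefore invariant, and the solution is bounded.

In sum, for $n_*>2$ and no ceiling, weak inputs allow both bounded and exploding solutions, with identical population means. Strong inputs allow only exploding ones.

## 6 Discussion

We have shown that, in the large-network limit of a balanced random network, stabilization requires more than a positive determinant and fast inhibition. Those conditions control the population means. The distribution of rates is controlled at all input strengths exactly when no exponent exceeds 2. Above that value and at strong input, saturation cannot be neglected however high the ceiling is, because the network moves its output onto the neurons that reach it.

Diversity of exponents enters this criterion only through the largest one. Even if all excitatory neurons are quadratic, giving a small positive fraction of the inhibitory neurons a larger exponent destroys stabilization at strong input. In this setting, steeper inhibitory neurons can have the opposite effect to the one that two-population reasoning suggests.

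These results do not conflict with the SSN account of cortical responses, which operates at $\alpha$ of order 1. The explosion occurs when $\alpha$ is a sufficiently large multiple of $K^{n/2}$. Since most measured exponents exceed 2, it offers a dynamical reason why cortex might remain loosely balanced, as Ahmadian and Miller (2021) argued on empirical grounds.

The theorems have limits. They take $N\to\infty$ on fixed time intervals from balanced initial states, and they do not assert that any finite network blows up. Without a ceiling, we have not derived the mean-field limit for $p=0$ or for $n_*\ge5$, although Theorem 3 holds for the mean-field system in those cases. Assumption (2) excludes the supersaturating regime. We have also not computed the input strength at which explosion begins.

Several questions follow. Is there a single critical input strength for a uniform initial state, and how does it compare with cortical inputs at realistic $K$? What happens after the variance diverges in a finite network without a ceiling? Finally, the explosion relies on inhibition being shared across the population, so that a highly active neuron receives no more of it than its neighbors. Can reciprocal connections between $E$ and $I$ cells, adaptation, or synaptic depression restore stabilization for exponents above 2?
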